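# A sharp threshold for nonparametric independent component analysis near the normal law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the directions in the independent component analysis model of fixed dimension $d$. The standardized component densities have a bounded exponential moment and lie in a Sobolev ball of order $s>1$ centred at the normal density. All but at most one are at $L_2$-distance at least $\delta$ from that density. We find the critical distance $\delta_n\asymp(n^{-2}\log n)^{s/(4s+1)}$ together with its exact constant. Below it no estimator is uniformly consistent. Above it, for small $\delta$, the minimax rate is $1/(\delta\sqrt n)$, so the error drops abruptly from a constant to a negative power of $n$. For $s\ge2$ we also determine how small the eigenvalue gap $\gamma$ required by Samarov and Tsybakov (2004) can be. The minimax rate is $\min\{1,1/(\gamma\sqrt n)\}$ for all small $\gamma$ if and only if $s>9/4$.

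*Keywords:* exact constant; independent component analysis; minimax lower bound; $U$-statistics; weak identification

## 1. Introduction

Suppose that we observe independent copies $X_1,\dots,X_n$ of a random vector
$$X=\mu+AU\tag{1}$$
with density $p$ on $\mathbb R^d$, where $d\ge2$ is fixed. The vector $\mu$ and the non-singular matrix $A$ are unknown. The components of $U$ are independent, with mean 0, variance 1 and unknown densities $f_1,\dots,f_d$. We wish to estimate the unit vectors $\beta_j$ for which $\beta_j^{\rm T}(X-\mu)$ is proportional to the $j$th component. The loss of an estimator $\hat B=(\hat\beta_1,\dots,\hat\beta_d)$ is
$$\ell(\hat B)=\min_\pi\max_j\big\{1-{\rm corr}^2(\hat\beta_{\pi(j)}^{\rm T}X,\beta_j^{\rm T}X)\big\}^{1/2},$$
where $\pi$ runs over permutations and $\hat B$ is held fixed in the correlation. If $\Sigma={\rm var}(X)$ is the identity, this is the sine of the largest angular error.

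Samarov and Tsybakov (2004) estimate the $\beta_j$ from $\Sigma$ and $T={\rm E}[\nabla p(X)\nabla^{\rm T}p(X)]$. They prove root-$n$ consistency at a fixed $p$ when the Hölder smoothness exceeds $d+3$, fourth moments exist, and $T$ and $T\Sigma$ have simple eigenvalues. A change of variables shows that the eigenvalues of $T\Sigma$ are $\lambda(f_j)\int p^3$, where
$$\lambda(f)=\int f f'^2\Big/\int f^3 .$$
Their condition excludes two normal components, as identifiability requires (Comon 1994). We ask how close to failure such a condition can come before *every* estimator breaks down.

Let $\varphi$ be the standard normal density and $\psi_0(t)=e^{-t^2/2}$. Write $g^{\rm ft}(t)=\int e^{itx}g(x)\,dx$ and $|g|_s^2=(2\pi)^{-1}\int|t|^{2s}|g^{\rm ft}(t)|^2dt$. Fix $s>1$, $L>0$ and $M\ge3$. Let $\mathcal F$ be the class of densities with mean 0 and variance 1 such that
$$|f-\varphi|_s\le L,\qquad \int e^{|x|}f(x)\,dx\le M .$$
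Let $\mathcal P$ be the set of models (1) with all $f_j\in\mathcal F$. We consider two subsets:
$$\mathcal P(\delta):\quad \|f_j-\varphi\|_2\ge\delta\ \text{ for all $j$ except at most one};$$
$$\mathcal P_{\rm gap}(\gamma):\quad |\lambda(f_j)-\lambda(f_k)|\ge\gamma\ \text{ for all } j\ne k .$$
Put $D=(3d-2)/4$ and
$$K=\left(\frac{\pi^{3/2}(2s+1)(4s+1)^2L^4n^2}{2D\log n}\right)^{1/(4s+1)},\qquad \delta_n=\sqrt{4s+1}\,LK^{-s}.\tag{2}$$

Our first result is that $\delta_n$ is an exact threshold. For fixed $\rho<1$, no estimator is uniformly consistent on $\mathcal P(\rho\delta_n)$. For fixed $\rho>1$, a single estimator has error $O_p(1/(\delta\sqrt n))$ on $\mathcal P(\delta)$ for all $\delta\ge\rho\delta_n$, and this order is optimal for small $\delta$. Crossing the threshold therefore reduces the error from a constant to $o(n^{-1/(8s+2)})$.

Our second result concerns the eigenvalue gap, for $s\ge2$. Here the corresponding threshold has order
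$$\gamma_n=(n^{-2}\log n)^{(2s-2)/(4s+1)}.$$
The rate $\min\{1,1/(\gamma\sqrt n)\}$ suggested by matrix perturbation theory is minimax for all small $\gamma$ exactly when $s>9/4$, whatever the dimension.

Most of the existing theory stays away from the normal law. Chen and Bickel (2005, 2006) obtain root-$n$ consistency and efficiency for fixed components. Auddy and Yuan (2023) find minimax rates in growing dimension when the excess kurtoses are bounded away from zero. The closest work is that of Sokol *et al.* (2014). They contaminate the normal law by a fixed distribution, find that the critical amount of contamination has order $n^{-1/2}$, and ask what happens for more general components. Our results answer this question for Sobolev classes, where the critical distance is polynomially larger. Lepski and Rebelles (2020) treat a different problem, estimation of a bivariate density at a point. They show that an unknown rotation costs a logarithm there by rotating a perturbed normal density, a device that we also use.

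The order $n^{-2s/(4s+1)}$, our frequency weights and the spectrum of our prior come from minimax testing (Ermakov 1990; Ingster and Suslina 2003). So does the truncated second moment argument. The new ingredients are the least favourable geometry, which produces $D$, and a linear stability estimate for the Darmois–Skitovich theorem that holds at all frequencies (Lemma 2).

Section 2 defines the estimator and Section 3 bounds its error. Section 4 gives the lower bounds, and Section 5 treats the eigenvalue gap. The lemmas are proved in the Appendix.

## 2. The method of estimation

We fit model (1) to the empirical characteristic function, as in Eriksson and Koivunen (2003). A weak departure from normality that is spread over many frequencies is invisible at each single frequency. We therefore also require the fit to account for the high-frequency energy found in the projections of the data.

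Let $S=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^{\rm T}$ and $Y_i=S^{-1/2}(X_i-\bar X)$. Let $\Psi_n$ be the empirical characteristic function of the $Y_i$. Write $\|\cdot\|$ for Euclidean and operator norms, put $\langle t\rangle=1+\|t\|$, and define
$$\|G\|_*=\sup_{t\in\mathbb R^d}\langle t\rangle^{-1/4}\big(|G(t)|+\|\nabla G(t)\|+\|\nabla^2G(t)\|\big).$$
Next, set
$$W(t)=(1-|t/K|^{2s})_+\mathbb 1(|t|\ge\log n),\qquad \kappa(x)=\frac1{2\pi}\int W(t)e^{itx}dt,$$
$$Q(\theta)=\frac1{n(n-1)}\sum_{i\ne i'}\kappa\big(\theta^{\rm T}(Y_i-Y_{i'})\big),\qquad \tau=4sL^2K^{-2s}.$$
We write $\|\psi\|_W^2=(2\pi)^{-1}\int W|\psi|^2$. From (2),
$$\delta_n^2=\tau+L^2K^{-2s},\qquad \tau\asymp\delta_n^2\asymp n^{-1}\sqrt{K\log n},\qquad K=o(n^{2/5}).\tag{3}$$

A *candidate* consists of an orthonormal basis $w_1,\dots,w_d$, called its *axes*, and densities $g_1,\dots,g_d\in\mathcal F$. We denote it by the same letter as its characteristic function $G(t)=\prod_jg_j^{\rm ft}(w_j^{\rm T}t)$. For a unit vector $\theta$, put
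$$N_G(\theta)^2=\frac1{2\pi}\int|G(t\theta)-\psi_0(t)|^2dt .$$
A candidate is *admissible* if it meets two conditions.

**Condition 1.** *For every unit vector $\theta$, $Q(\theta)\le2\tau+3N_G(\theta)^2$.*

**Condition 2.** *Let $1\le m\le d-1$ and select any $d-1-m$ axes of $G$. If $\theta_1,\dots,\theta_m$ are orthonormal and $|w^{\rm T}\theta_j|\le K^{-1/4}$ for all $j$ and all selected axes $w$, then*
$$\sum_{j=1}^mQ(\theta_j)\le m\big(1+(\log n)^{-1/2}\big)\tau+3\sum_{j=1}^mN_G(\theta_j)^2 .$$

Let $\hat G$ minimize $\|\Psi_n-G\|_*$ among admissible candidates, and let it be arbitrary if there are none. Our estimators $\hat\beta_j$ are the normalized vectors $S^{-1/2}w_j$, where the $w_j$ are the axes of $\hat G$.

*Remark 1.* The class $\mathcal F$ is weakly compact. By Lemma 1 below, the criterion is continuous and the constraints are closed, so a measurable minimizer exists. The estimator uses $s$, $L$ and $M$, but not $\delta$ or $\gamma$. We make no claim about its computational cost.

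*Remark 2.* The value of $D$ has the following explanation. A component oscillating at frequency $K$ is visible only within an angle of order $1/K$ from its direction. Suppose that a second component is normal and that the other $d-2$ differ from $\varphi$ by smooth functions of size $\delta_n$. These reveal their directions only to within $1/(\delta_n\sqrt n)\approx K^{-1/4}$. About $K\cdot K^{3(d-2)/4}=K^D$ directions must then be searched for the oscillating component. Condition 2 pools the evidence from several components, which ensures that no other configuration is harder.

## 3. Rate of convergence of the estimators $\hat\beta_j$

From now on $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,s,L,M$. A statement $\xi_n=O_p(1)$ holds *uniformly* if $\lim_{R\to\infty}\limsup_n\sup{\rm P}(|\xi_n|>R)=0$, the supremum being over the indicated models and parameters.

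**Theorem 1.** *Let $s>1$ and $\rho>1$. The estimator of Section 2 satisfies*
$$\delta\sqrt n\,\ell(\hat B)=O_p(1),$$
*uniformly over $\delta\ge\rho\delta_n$ and over $\mathcal P(\delta)$.*

We need three lemmas. Write $\psi_j=f_j^{\rm ft}$ for $j=1,\dots,d$, let $\Psi$ be the characteristic function of $U$, and let $f_v$ be the density of $v^{\rm T}U$.

**Lemma 1.** *If $f\in\mathcal F$ and $\psi=f^{\rm ft}$, then for every $m\ge0$,*
$$\int\langle t\rangle^2|\psi^{(m)}(t)|^2dt\le C_m,\qquad|\psi^{(m)}(t)|\le C_m/\langle t\rangle .$$
*For models in $\mathcal P$, the function $\Psi$ and its partial derivatives up to order 3 are bounded by $C/\langle t\rangle$. Moreover, $\|f_v\|_\infty\le C$ and $\|f_v-f_{v'}\|_2\le C\|v-v'\|$ whenever $\|v\|,\|v'\|\in[1/2,2]$.*

**Lemma 2.** *Let $F$ and $G$ be candidates with $\|F-G\|_*\le\varepsilon$, where $\varepsilon>0$. For an axis $v$ of $F$, let $\alpha_v$ be the second largest of the numbers $|v^{\rm T}w|$, where $w$ runs over the axes of $G$. If $\alpha_v>0$, then*
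$$|G(tv)-\psi_0(t)|\le C\frac{\varepsilon}{\alpha_v}\langle t\rangle^{-3/4},\qquad t\in\mathbb R .$$

Write $X_i=\mu+AU_i$, and let $V$ be the sample covariance matrix of the $U_i$. Since $S=AVA^{\rm T}$, the matrix $O=S^{-1/2}AV^{1/2}$ is orthogonal, and
$$Y_i=OV^{-1/2}(U_i-\bar U).\tag{4}$$
Let $F$ be the random candidate with densities $f_j$ and axes $v_j=Oe_j$, where $e_1,\dots,e_d$ is the standard basis.

**Lemma 3.** *The following hold uniformly over $\mathcal P$.*

(i) *$\|V-I\|$ and $\|\Psi_n-F\|_*$ are $O_p(n^{-1/2})$.*

(ii) *With probability tending to 1, $F$ is admissible.*

(iii) *With probability tending to 1, $Q(v_j)\ge(1-1/\log n)\|\psi_j\|_W^2-o(\tau)$ for all $j$, where the term $o(\tau)$ is deterministic.*

*Proof of Theorem 1.* Put $\varepsilon=\max(\|\hat G-F\|_*,n^{-1/2})$. When $F$ is admissible, $\|\hat G-F\|_*\le2\|\Psi_n-F\|_*$. We may therefore fix $R$ and work on the event where the conclusions of Lemma 3(ii) and (iii) hold and $\varepsilon+\|V-I\|\le Rn^{-1/2}$.

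Let $\alpha_j=\alpha_{v_j}$, computed relative to $\hat G$, and let $\eta_j=\varepsilon/\alpha_j\in(0,\infty]$. Lemma 2 gives
$$N_{\hat G}(v_j)\le C\eta_j,\qquad|\psi_j(t)-\psi_0(t)|\le C\eta_j\langle t\rangle^{-3/4}+\varepsilon\langle t\rangle^{1/4}.\tag{5}$$
Multiply the inequality $1\le W(t)+|t/K|^{2s}+\mathbb 1(|t|<\log n)$ by $|\psi_j-\psi_0|^2/(2\pi)$ and integrate. Both $\|\psi_0\|_W$ and $\varepsilon^2(\log n)^{3/2}$ are $o(\tau)$. Hence (5) and Lemma 3(iii) yield
$$\|f_j-\varphi\|_2^2\le\frac{Q(v_j)}{1-1/\log n}+L^2K^{-2s}+C\eta_j^2+o(\tau).\tag{6}$$

Choose $j_0$ such that $\|f_j-\varphi\|_2\ge\delta$ for all $j\ne j_0$. For a small constant $c_1>0$, let $\mathcal J=\{j\ne j_0:\eta_j\le c_1\delta\}$. Suppose that $m=|\mathcal J|\ge1$.

Each of the $d-1-m$ indices $i\notin\mathcal J\cup\{j_0\}$ has $\alpha_i<\varepsilon/(c_1\delta)=o(K^{-1/4})$, by (3). The sine of the angle between $v_i$ and the nearest axis $w$ of $\hat G$ is at most $\sqrt d\,\alpha_i$. For large $n$ these axes are thus distinct. Since $v_j\perp v_i$, they also satisfy $|w^{\rm T}v_j|\le K^{-1/4}$ for $j\in\mathcal J$. Condition 2 therefore applies to $(v_j)_{j\in\mathcal J}$. Summing (6) over $\mathcal J$ and using (3) and (5), we obtain
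$$\delta^2\le(1+o(1))\delta_n^2+Cc_1^2\delta^2 .$$
This is false for large $n$ if $Cc_1^2<1-\rho^{-2}$. So $\mathcal J$ is empty, and $\alpha_j\le\varepsilon/(c_1\delta)$ for all $j\ne j_0$.

If $d-1$ of the $v_j$ are within a small angle $a$ of axes of $\hat G$, orthogonality puts the last one within $Ca$ of the remaining axis. Also, $\hat\beta_k^{\rm T}(X-\mu)$ is proportional to $(V^{-1/2}O^{\rm T}w_k)^{\rm T}U$. Consequently
$$\ell(\hat B)\le C\Big(\max_{j\ne j_0}\alpha_j+\|V-I\|\Big).\tag{7}$$
Since $\mathcal P(\delta)$ is empty unless $\delta\le C$, the theorem follows. □

## 4. Lower bounds

**Theorem 2.** *Let $s>1$.*

(i) *For $0<\rho<1$, $0<r<1$ and any sequence of estimators $\tilde B$,*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P(\rho\delta_n)}{\rm P}\big(\ell(\tilde B)\le r\big)\le dr .$$

(ii) *There are $c,\delta_*>0$ such that, for all $n$, all $0<\delta\le\delta_*$ and every estimator $\tilde B$,*
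$$\sup_{\mathcal P(\delta)}{\rm P}\big(\ell(\tilde B)\ge c\min\{1,1/(\delta\sqrt n)\}\big)\ge1/4 .$$

*Both statements remain true if $\mu=0$ and $\Sigma=I$ are known.*

The next lemma supplies the oscillating component.

**Lemma 4.** *Let $0<\rho<1$ and let $J\ge3$ be an integer. There exist positive constants $\Lambda,R,c_0$ and a random function $H$ with the following properties. The function $H$ takes finitely many values in $C_c^\infty(0,1)$, has the same law as $-H$, and satisfies $\int x^iH(x)\,dx=0$ for $0\le i<J$. Let $H_k$, $k\in\mathbb Z$, be independent copies of $H$, and put*
$$h=\Lambda/K,\qquad g(x)=c_0h^s\sum_{|kh|\le R}\varphi(kh)H_k(x/h-k).\tag{8}$$
*Then, with probability tending to 1, $\varphi+g\in\mathcal F$ and $\|g\|_2\ge\rho\delta_n$. Further, with $\nu=nc_0^2h^{2s+1}$ and $b={\rm E}(\int H_0H_1)^2$,*
$$\frac12\sum_{|kh|\le R}\nu^2\varphi(kh)^2b\le2\rho D\log K\quad\text{for large }n.\tag{9}$$

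Fix also $g_0\in C_c^\infty(\mathbb R)$ with vanishing moments of orders 0, 1 and 2, such that
$$\|g_0\|_2=1,\qquad\int\chi g_0>0,\qquad\text{where }\chi(x)=(1-3x^2)\varphi(x)^2 .$$
Such a function exists because $\chi$ is not a quadratic polynomial. For small $|t|$ we have $\varphi+tg_0\in\mathcal F$.

*Proof of Theorem 2.* (i) Choose $\epsilon\in(0,1)$ such that $(1+\epsilon)\rho D<D-d\epsilon$, and apply Lemma 4 with $J\ge(2s+1)/\epsilon$. Fix an interval $\Omega\subset[0,\pi)$ of positive length. Constants in this proof may depend on these choices.

*The prior.* Draw independently $g$ from (8), $\omega$ uniformly from $\Omega$, and $z$ uniformly from the ball of radius $K^{-1/4}/\log n$ in $\mathbb R^{d-2}$. For $d=2$, omit $z$. Set
$$\theta=\big(\sqrt{1-\|z\|^2}\cos\omega,\ \sqrt{1-\|z\|^2}\sin\omega,\ z\big).$$
Complete $\theta$ measurably to an orthonormal basis $\theta,o_2,\dots,o_d$ with $\|o_j-e_j\|\le C\|z\|$ for $j\ge3$. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, and put $q=g/\varphi$ and $q_0=g_0/\varphi$. Define
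$$p_{\theta,g}(x)=\varphi_d(x)\big(1+q(\theta^{\rm T}x)\big)\prod_{j\ge3}\big(1+\delta_nq_0(o_j^{\rm T}x)\big),$$
$$p_0(x)=\varphi_d(x)\prod_{j\ge3}\big(1+\delta_nq_0(x_j)\big).$$
These are densities for large $n$, and $p_{\theta,g}\in\mathcal P(\rho\delta_n)$ with prior probability tending to 1. We shall prove that
$$\big\|{\rm E}_{\theta,g}\,p_{\theta,g}^{\otimes n}-p_0^{\otimes n}\big\|_1\to0.\tag{10}$$

*Poissonization.* Let $n'=n+n^{2/3}$. It suffices to prove the analogue of (10) for Poisson processes with intensities $n'p_{\theta,g}$ and $n'p_0$, because a sample of size $n$ can be extracted from them with probability tending to 1.

The squared Hellinger distance between two Poisson laws is at most that between their intensities. Replacing $p_{\theta,g}(x)$ by $p_0(x)(1+q(\theta^{\rm T}x))$ thus costs at most $Cn\delta_n^2\|z\|^2$, which tends to 0 by (3). We make this replacement.

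Let ${\rm E}_0$ denote expectation under the intensity $n'p_0$. For a bounded function $u>-1$, the likelihood ratio of the intensity $n'p_0(1+u)$ is
$$\mathcal L(u)=\exp\Big(-n'\int up_0\Big)\prod_i(1+u(X_i)).$$
The exponential formula for Poisson processes gives
$${\rm E}_0\prod_{a=1}^m\mathcal L(u_a)=\exp\Big(\sum_{\mathcal S\subset\{1,\dots,m\},\,|\mathcal S|\ge2}y_{\mathcal S}\Big),\qquad y_{\mathcal S}=n'\int p_0\prod_{a\in\mathcal S}u_a.\tag{11}$$
Put $\mathcal L_\theta={\rm E}_g\mathcal L(q(\theta^{\rm T}\cdot))$. We must show that ${\rm E}_0|{\rm E}_\theta\mathcal L_\theta-1|\to0$.

*One direction.* The terms of (8) are independent and act on disjoint slabs. Hence $\mathcal L_\theta=\prod_k\mathcal L_{\theta,k}$, where the factors are independent with mean 1 under ${\rm E}_0$.

Apply (11) to independent copies of the $k$th term. Since $p_0/\varphi_d=1+O(\delta_n)$, we have, uniformly in $k$ and $\theta$,
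$$y_{\{1,2\}}=\nu\Big(\varphi(kh)\int H\tilde H+o(1)\Big),\qquad y_{\mathcal S}=o(\nu)\quad(|\mathcal S|=3,4).$$
Here $H$ and $\tilde H$ are the first two copies, and $\nu^2\asymp h\log n\to0$. By sign symmetry, the $y_{\mathcal S}$ are centred and pairwise uncorrelated. Expanding the exponential gives
$${\rm E}_0\mathcal L_{\theta,k}^m=1+\binom m2\sigma_k^2+o(\nu^2),\qquad m\le4,\qquad\sigma_k^2=\tfrac12\nu^2\varphi(kh)^2b .$$
The fourth difference of a quadratic in $m$ vanishes. So $\mathcal L_{\theta,k}-1$ has second moment $\sigma_k^2+o(\nu^2)$ and fourth moment $o(\nu^2)$. Its third absolute moment is then $o(\nu^2)$, by the Cauchy–Schwarz inequality.

For $x\ge0$,
$$x^{1+\epsilon}\le1+(1+\epsilon)(x-1)+\tfrac12\epsilon(1+\epsilon)(x-1)^2+C|x-1|^3 .$$
There are $O(1/h)$ factors, so (9) implies
$$\log{\rm E}_0\mathcal L_\theta^{1+\epsilon}\le\big(\epsilon(1+\epsilon)\rho D+o(1)\big)\log K .$$
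Put $\Gamma=K^{D-d\epsilon}$. By the choice of $\epsilon$, uniformly in $\theta$,
$${\rm E}_0\big[\mathcal L_\theta\mathbb 1(\mathcal L_\theta>\Gamma)\big]\le\Gamma^{-\epsilon}{\rm E}_0\mathcal L_\theta^{1+\epsilon}\to0.\tag{12}$$

*Two directions.* Let $(\tilde\theta,\tilde g)$ be an independent copy of $(\theta,g)$, and let $a$ be the sine of the angle between $\theta$ and $\tilde\theta$. The prior satisfies
$${\rm P}(a\le K^{\epsilon-1})\le CK^{(\epsilon-1)(d-1)}(K^{1/4}\log n)^{d-2}=o(1/\Gamma).\tag{13}$$
Suppose that $a>K^{\epsilon-1}$. By (11), ${\rm E}_0\mathcal L_\theta\mathcal L_{\tilde\theta}={\rm E}_{g,\tilde g}\,e^{n'y}$, where
$$y=\int q(\theta^{\rm T}x)\,\tilde g(\tilde\theta^{\rm T}x)\,\frac{p_0(x)}{\varphi(\tilde\theta^{\rm T}x)}\,dx .$$
Because its terms have vanishing moments, $\tilde g$ is the $J$th derivative of a function bounded by $Ch^J$ and supported in $[-R-1,R+1]$. Integrate by parts $J$ times along a unit vector $\xi$ with $\xi^{\rm T}\theta=0$ and $\xi^{\rm T}\tilde\theta=a$. The first factor is constant along $\xi$. The derivatives of the last factor have bounded $L_1$-norms on the slab $|\tilde\theta^{\rm T}x|\le R+1$. Thus $|y|\le C(h/a)^J\le CK^{-2s-1}=o(1/n)$, and
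$${\rm E}_0\mathcal L_\theta\mathcal L_{\tilde\theta}=1+o(1)\quad\text{uniformly over }a>K^{\epsilon-1}.\tag{14}$$

Now put $Z={\rm E}_\theta\min(\mathcal L_\theta,\Gamma)$. By (12), ${\rm E}_0|Z-{\rm E}_\theta\mathcal L_\theta|\to0$, so ${\rm E}_0Z\to1$. In ${\rm E}_0Z^2$ each pair of directions contributes at most $\Gamma$. Hence (13) and (14) give ${\rm E}_0Z^2\le1+o(1)$. It follows that $Z\to1$ in mean square, which proves (10).

*Conclusion.* Split $[0,\pi)$ into $m$ equal intervals $\Omega_i$ with midpoints $\omega_i$. Let $E_i$ be the event that some column of $\tilde B$ makes an angle of at most $\arcsin r+\pi/m$ with the line through $(\cos\omega_i,\sin\omega_i,0)$. Under the prior built on $\Omega_i$, the event $\ell(\tilde B)\le r$ implies $E_i$ for large $n$.

One column can account for at most $(2m/\pi)\arcsin r+3\le mr+3$ of the events $E_i$. Their average probability under $p_0^{\otimes n}$ is therefore at most $d(r+3/m)$. Apply (10) to each $\Omega_i$, and let first $n$ and then $m$ tend to infinity.

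(ii) Take $f_2=\varphi$ and $f_j=\varphi+\delta g_0$ for $j\ne2$. Compare $A=I$ with the rotation through an angle $a\le\pi/4$ in the first two coordinates. Since $q_0$ is bounded and Lipschitz, the $\chi^2$-divergence between the two densities is at most $C\delta^2a^2$ for small $\delta$.

If $a$ is a small multiple of $\min\{1,1/(\delta\sqrt n)\}$, the total variation distance between the laws of the samples is at most $1/2$. No value of $\tilde B$ has loss below $a/4$ under both models, and the claim follows. □

## 5. The eigenvalue gap

**Theorem 3.** *Let $s\ge2$. There are positive constants $c$, $C$ and $\gamma_*$ with the following properties.*

(i) *The estimator of Section 2 satisfies $\gamma\sqrt n\,\ell(\hat B)=O_p(1)$, uniformly over $\gamma\ge C\gamma_n$ and over $\mathcal P_{\rm gap}(\gamma)$.*

(ii) *For $0<r<1$ and any sequence of estimators $\tilde B$,*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P_{\rm gap}(c\gamma_n)}{\rm P}\big(\ell(\tilde B)\le r\big)\le dr .$$

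(iii) *For all $n$, all $0<\gamma\le\gamma_*$ and every estimator $\tilde B$,*
$$\sup_{\mathcal P_{\rm gap}(\gamma)}{\rm P}\big(\ell(\tilde B)\ge c\min\{1,1/(\gamma\sqrt n)\}\big)\ge1/4 .$$

*Parts (ii) and (iii) remain true if $\mu=0$ and $\Sigma=I$ are known.*

If $s>9/4$, then $\gamma_n\sqrt n\to0$. The minimax rate is then $\min\{1,1/(\gamma\sqrt n)\}$ for all $\gamma\le\gamma_*$. If $2\le s\le9/4$, then $\gamma_n\sqrt n\to\infty$; at $s=9/4$ it equals $(\log n)^{1/4}$. In that range a gap of larger order than $n^{-1/2}$ does not even guarantee consistency. In particular, $T$ has no uniformly root-$n$ consistent estimator on the models in $\mathcal P$ with $\Sigma=I$, since the eigenvectors of such an estimator would contradict (ii).

*Proof.* On $\mathcal F$, the quantities $\|f\|_\infty$, $\|f'\|_2$ and $1/\int f^3$ are bounded, the last because the variance is 1. Hence $\lambda$ is bounded. Write $f=\varphi+g$. Expansion and integration by parts give
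$$\Big(\lambda(f)-\frac13\Big)\int f^3=\int\chi g+\int fg'^2-\int\Big(\varphi''+\varphi+\frac g3\Big)g^2.\tag{15}$$

(i) Use the event and the notation from the proof of Theorem 1, and take $g=f_j-\varphi$. Condition 1, (5) and (6) give $\|g\|_2\le C(\delta_n+\eta_j)$. Since $\chi$ is a Schwartz function and $\varepsilon\le\eta_j$, (5) also gives $|\int\chi g|\le C\eta_j$. By Hölder's inequality, $\|g'\|_2^2\le L^{2/s}\|g\|_2^{2-2/s}$.

Now $2-2/s\ge1$ and $\delta_n^{2-2/s}\asymp\gamma_n$. So (15) yields
$$|\lambda(f_j)-1/3|\le C_1(\gamma_n+\eta_j)$$
when $\eta_j\le1$, and the same bound is trivial when $\eta_j>1$. On $\mathcal P_{\rm gap}(\gamma)$ the left-hand side is at least $\gamma/2$ for all $j$ except at most one. If $\gamma\ge4C_1\gamma_n$, then $\alpha_j\le4C_1\varepsilon/\gamma$ for these $j$. Inequality (7) completes the proof, since $\gamma$ is bounded.

(ii) By (15), $t\mapsto\lambda(\varphi+tg_0)$ has a positive derivative at 0. We can therefore fix $f_3,\dots,f_d\in\mathcal F$ whose values of $\lambda$ are distinct and larger than $1/3$.

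Take the prior of Theorem 2(i) for dimension 2 and $\rho=1/2$, and append independent coordinates with densities $f_3,\dots,f_d$. Relation (10) and the concluding argument are unaffected.

For the function (8), $\int\chi g=O(h^J)$, $\|g\|_2^2=O(h^{2s})$ and $\|g'\|_2^2=O(h^{2s-2})$. Poincaré's inequality on each interval $[kh,(k+1)h]$ gives $\|g'\|_2\ge\|g\|_2/h$, which is at least $ch^{s-1}$ with probability tending to 1. Also, $\varphi+g$ is bounded below on the support of $g$. Hence (15) gives
$$\lambda(\varphi+g)-\lambda(\varphi)\asymp h^{2s-2}\asymp\gamma_n .$$
The prior therefore concentrates on $\mathcal P_{\rm gap}(c\gamma_n)$.

(iii) Repeat the proof of Theorem 2(ii) with these $f_3,\dots,f_d$, with $f_2=\varphi$, and with $f_1=\varphi+C\gamma g_0$ for a large constant $C$. □

*Remark 3.* The component densities used in all our lower bounds are infinitely differentiable and lie in a fixed Hölder ball of order $s$. The lower bounds therefore also apply to the Hölder classes of Samarov and Tsybakov (2004) of that order, provided the radius is large enough.

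## Appendix. Proofs of the lemmas

### Proof of Lemma 1

Each derivative of $\psi$ is bounded uniformly over $\mathcal F$, and $\int|t|^{2s}|\psi|^2\le C$. On $\mathcal I=[R,2R]$, $R\ge1$, we use the interpolation inequality
$$\|\psi^{(m)}\|_{L_2(\mathcal I)}\le C_k\big(a^{-m}\|\psi\|_{L_2(\mathcal I)}+a^{k-m}\|\psi^{(k)}\|_{L_2(\mathcal I)}\big),\qquad0<a\le1,\quad1\le m<k .$$
With $a=R^{-(s-1)/(2m)}$ and $k$ large, the right-hand side is at most $C_mR^{-(s+1)/2}$. This bound is immediate for $m=0$. Summation over dyadic $R$ gives the integral bound. Thus $t\psi^{(m)}(t)$ and its derivative are bounded in $L_2$, which gives the pointwise bound.

For the statement about $\Psi$, apply the pointwise bound to the factor with the largest argument. Similarly, if $v_k$ is the coordinate of $v$ of largest modulus, then
$$|\Psi(tv)|+\|\nabla\Psi(tv)\|\le C\big(|\psi_k(tv_k)|+|\psi_k'(tv_k)|\big).$$
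Hence $\int|\Psi(tv)|\,dt\le C$ and $\int t^2\|\nabla\Psi(tv)\|^2dt\le C$. Fourier inversion and Plancherel's identity give the claims about $f_v$. □

### Proof of Lemma 2

We treat the axes of both candidates together. For an axis $v$ of either one, define $\alpha_v$ relative to the other, and consider only axes with $\alpha_v>0$. Let $\psi_v$ be the characteristic function attached to $v$, and put $\Delta_v=\psi_v-\psi_0$ and $\eta_v=\varepsilon/\alpha_v$.

If $v$ belongs to $F$, put $R_v(t)=G(tv)-\psi_0(t)$; otherwise interchange $F$ and $G$. By Lemma 1,
$$Z=\max_v\sup_t\ \langle t\rangle^{3/4}|R_v(t)|/\eta_v$$
is finite. We must prove that $Z\le C$. By definition,
$$|\Delta_v(t)|\le Z\eta_v\langle t\rangle^{-3/4}+\varepsilon\langle t\rangle^{1/4}.\tag{16}$$

Fix $v$, say an axis of $F$. Number the axes $w_m$ of $G$ so that the coordinates $\theta_m=v^{\rm T}w_m$ decrease in modulus. Then $|\theta_1|\ge d^{-1/2}$ and $|\theta_2|=\alpha_v$. In this proof a subscript $m\ge1$ stands for $w_m$, and indices with $\theta_m=0$ are omitted.

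In the basis of $F$, the vector $w_m$ has one coordinate equal to $\theta_m$ and another of modulus at least $\{(1-\theta_m^2)/d\}^{1/2}\ge\alpha_v/\sqrt d$. Therefore
$$\eta_1\le\sqrt d\,\eta_v,\qquad\eta_m\le\sqrt d\,\varepsilon/|\theta_m|\quad(m\ge2).\tag{17}$$
Since $G(tv)=\prod_m\psi_m(t\theta_m)$ and $\psi_0(t)=\prod_m\psi_0(t\theta_m)$, we also have
$$|R_v(t)|\le|\Delta_1(t\theta_1)|\,|\psi_2(t\theta_2)|+e^{-t^2/(2d)}\sum_{m\ge2}|\Delta_m(t\theta_m)|.\tag{18}$$
Fix $t_0\ge1$. Constants $c'$ and $C'$ may depend on $t_0$, whereas $C$ may not.

*Step 1: bounded frequencies.* We use the diagonal form of the Hessian of the log-characteristic function (Yeredor 2000). The matrix
$$\mathcal M_G=G\nabla^2G-\nabla G\nabla^{\rm T}G+G^2I$$
is diagonal in the axes of $G$. Because the components are standardized,
$$\mathcal M_F(tv)=a(t)vv^{\rm T},\qquad a=\psi_v\psi_v''-\psi_v'^2+\psi_v^2 .$$
Comparing the $(w_1,w_2)$ entries gives $|a(t)\theta_1\theta_2|\le C\varepsilon\langle t\rangle^{1/4}$. So $|a(t)|\le C'\eta_v$ for $|t|\le t_0$.

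The function $k(t)=\log\psi_v(t)+t^2/2$ satisfies $k(0)=k'(0)=0$ and $k''=a/\psi_v^2$. As long as $|k|\le1$, we thus have $|k''|\le C'\eta_v$. If $\eta_v\le c'$, continuity shows that this persists on $[-t_0,t_0]$. Hence, on that interval,
$$|\psi_v'(t)/\psi_v(t)+t|\le C'\eta_v|t|\quad\text{if }\eta_v\le c',\qquad|\Delta_v(t)|\le C'\eta_vt^2.\tag{19}$$
The second bound needs no restriction on $\eta_v$, because $|\Delta_v(t)|\le t^2$. Both bounds hold for every axis under consideration.

*Step 2: $|t|\le t_0/\alpha_v$.* We show that in this range
$$|R_v(t)|\le C'\eta_v\langle t\rangle^{-3/4}.\tag{20}$$
By Lemma 1, we may assume that $\eta_v$ is smaller than any prescribed $c'$. From (17) and (19), for $m\ge2$,
$$|\Delta_m(t\theta_m)|\le C'\varepsilon t^2|\theta_m|\le C'\varepsilon|t|\le C'\eta_v.\tag{21}$$
In particular, $|\psi_m(t\theta_m)|\ge\psi_0(t_0)/2$ for $m\ge2$.

The gradient of $F$ at $tv$ is parallel to $v$, and $\theta_1w_2-\theta_2w_1$ is orthogonal to $v$. The derivative of $G$ at $tv$ along this vector is therefore at most $\varepsilon\langle t\rangle^{1/4}$ in modulus. Divide it by $\theta_2\prod_{m\ge2}\psi_m(t\theta_m)$ and put $u=t\theta_1$. This gives
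$$\Big|\psi_1'(u)-\frac{\theta_1}{\theta_2}\frac{\psi_2'(t\theta_2)}{\psi_2(t\theta_2)}\psi_1(u)\Big|\le C'\eta_v\langle u\rangle^{1/4}.$$
Apply the first bound of (19) to $w_2$, and recall that $|u\psi_1(u)|\le C$. We obtain
$$|\Delta_1'(u)+u\Delta_1(u)|=|\psi_1'(u)+u\psi_1(u)|\le C'\eta_v\langle u\rangle^{1/4}.$$
This is the differential equation of the Stein–Tikhomirov method. Since $\Delta_1(0)=0$, it yields
$$|\Delta_1(u)|\le C'\eta_ve^{-u^2/2}\int_0^{|u|}e^{y^2/2}\langle y\rangle^{1/4}dy\le C'\eta_v\langle u\rangle^{-3/4}.$$
Substituting this bound and (21) into (18) proves (20).

*Step 3: $|t|>t_0/\alpha_v$.* Lemma 1 gives $|\psi_2(t\theta_2)|\le C/(\alpha_v|t|)\le C/t_0$. By (16) and (17), the first term of (18) is at most $C(Z/t_0+1)\eta_v\langle t\rangle^{-3/4}$.

For $m\ge2$ we have $|\Delta_m(t\theta_m)|\le C(Z+1)\varepsilon\langle t\rangle$. Indeed, if $|t\theta_m|\le1$, this follows from (17) and from (19) with $t_0=1$. Otherwise $\eta_m\le\sqrt d\,\varepsilon|t|$, and it follows from (16). Since $|t|>t_0$ and $\varepsilon\le\eta_v$, the second term of (18) is at most $C(Z+1)t_0^{-1}\eta_v\langle t\rangle^{-3/4}$.

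Steps 2 and 3 apply to every axis of both candidates. They give $Z\le C'+CZ/t_0$. Taking $t_0=\max(1,2C)$ finishes the proof. □

### Proof of Lemma 3

(i) The bounds $\|\bar U\|+\|V-I\|=O_p(n^{-1/2})$ follow from Chebyshev's inequality. Let $Z_n$ be $\sqrt n$ times the difference between the empirical characteristic function of the $U_i$ and $\Psi$. Put $k=4d+4$. Rosenthal's inequality gives ${\rm E}|\partial^aZ_n(t)|^k\le C$ for $|a|\le3$. By the Sobolev embedding on unit cubes,
$${\rm E}\|Z_n\|_*^k\le C\sum_{|a|\le3}\int\langle t\rangle^{-d-1}{\rm E}|\partial^aZ_n(t)|^kdt\le C .$$

For $\|b\|,\|R-I\|\le1/2$, the map $G\mapsto e^{-it^{\rm T}b}G(Rt)$ is uniformly bounded in $\|\cdot\|_*$. By Lemma 1, it moves $\Psi$ by at most $C(\|b\|+\|R-I\|)$. Take $R=V^{-1/2}$ and $b=R\bar U$, and use (4) and the rotation invariance of the norm.

For (ii) and (iii) we need a tail bound with the exact Gaussian exponent. For a symmetric kernel $\Phi$, let $\bar\Phi$ be its degenerate part in the Hoeffding decomposition, and put
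$$\Pi(\Phi)=\frac1{n(n-1)}\sum_{i\ne i'}\bar\Phi(U_i,U_{i'}).$$

**Lemma 5.** *Suppose that $|\Phi|\le C_0K$, $\sup_x{\rm E}\Phi(x,U)^2\le C_0K$ and ${\rm E}\Phi(U_1,U_2)^2\le\sigma^2\le C_0K$. Suppose also that $\Phi$ has norm at most $C_0$ as an integral operator on $L_2({\rm P}_U)$. For each $a>0$, all $n\ge n_0(a,C_0)$ and $0<x\le a\log n$,*
$${\rm P}\Big(\Pi(\Phi)>\frac{2\sqrt x}n\Big(\sigma+\frac{\sqrt K}{\log n}\Big)\Big)\le e^{-x}+n^{-a}.$$

*Proof.* The kernel $\bar\Phi$ satisfies the same assumptions with $4C_0$ in place of $C_0$. Put $\Xi_m=\sum_{i\le m}\bar\Phi(U_i,\cdot)$ and $\xi_m=\Xi_{m-1}(U_m)$. The $\xi_m$ are martingale differences with sum $n(n-1)\Pi(\Phi)/2$. Their conditional variances are $\|\Xi_{m-1}\|^2$, where the norm is that of $L_2({\rm P}_U)$.

Bernstein's inequality, conditionally on $U_m$, shows that $\max_m|\xi_m|\le\sqrt{nK}\log n$ outside an event of probability $2ne^{-c\log^2n}$.

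Next we use the inequality of Bousquet (2002). Let $Z$ be the norm of a sum of $m$ independent, identically distributed centred vectors in a separable Hilbert space. Suppose that they are bounded in norm by $b$ and have variance at most $w^2$ in every unit direction. Then
$${\rm P}\big(Z>{\rm E}Z+\{2y(mw^2+2b{\rm E}Z)\}^{1/2}+by/3\big)\le e^{-y}.$$
For $Z=\|\Xi_m\|$ we have $b\le C\sqrt K$, $w\le C$ and ${\rm E}Z\le\sigma\sqrt m$. Take $y=\log^2n$ and recall that $K\le\sqrt n$. Outside an event of probability $ne^{-\log^2n}$, we get $\|\Xi_m\|\le\sigma\sqrt m+C\sqrt n\log n$ for all $m\le n$. The sum of the conditional variances is then at most
$$v=\big(\sigma\sqrt{n(n-1)/2}+Cn\log n\big)^2 .$$

Finally we use the inequality of Freedman (1975). For supermartingale differences bounded above by $b$, the probability that their sum exceeds $\sqrt{2vx}+2bx/3$ while their conditional variances sum to at most $v$ is at most $e^{-x}$. Apply it to $\min(\xi_m,b)$ with $b=\sqrt{nK}\log n$. With the stated probability, $\Pi(\Phi)\le2n^{-1}\sqrt x\,(\sigma+O(\log n))$, which suffices. □

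We return to Lemma 3. For $1/2\le\|v\|\le2$ put $\Phi_v(x,y)=\kappa(v^{\rm T}(x-y))$. We have $\|\kappa\|_\infty\le K$, $\|\kappa'\|_2^2\le K^3$ and
$$\|\kappa\|_2^2\le\frac K\pi\,\frac{8s^2}{(2s+1)(4s+1)}.$$
Since $\|\varphi\|_2^2=1/(2\sqrt\pi)$, definition (2) gives
$$\frac2n\Big(\frac{2D\log n}{4s+1}\Big)^{1/2}\|\kappa\|_2\|\varphi\|_2\le\tau.\tag{22}$$

Also, ${\rm E}\Phi_v(x,U)^2\le\|f_v\|_\infty\|\kappa\|_2^2$. The operator norm of $\Phi_v$ is at most $\|f_v\|_\infty$, as one sees by conditioning on $v^{\rm T}U$ and using Plancherel's identity with $0\le W\le1$. So Lemma 5 applies to sums and differences of boundedly many $\Phi_v$.

We use three second moment bounds, the second for orthonormal $\theta,\theta'$:
$${\rm E}\Phi_v^2\le\|\kappa\|_2^2\|f_v\|_2^2,\qquad|{\rm E}\Phi_\theta\Phi_{\theta'}|\le C\log K,\qquad{\rm E}(\Phi_v-\Phi_{v'})^2\le CK^3\|v-v'\|^2.\tag{23}$$
To check them, put $Z=U_1-U_2$. The first holds because the density of $v^{\rm T}Z$ is at most $\|f_v\|_2^2$. The second follows from Lemma 1 and the identity
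$${\rm E}\Phi_\theta\Phi_{\theta'}=(2\pi)^{-2}\iint W(t)W(u)|\Psi(t\theta+u\theta')|^2\,dt\,du .$$
For the third, the measure ${\rm E}[\|Z\|^2;v^{\rm T}Z\in dx]$ has Fourier transform $-{\rm tr}\,\nabla^2|\Psi|^2(tv)=O(\langle t\rangle^{-2})$, and hence a bounded density. Thus ${\rm E}\|\nabla_v\Phi_v\|^2\le C\|\kappa'\|_2^2$, and we integrate along a path from $v$ to $v'$.

By (4) and the Hoeffding decomposition, for a unit vector $\theta$ and $v=V^{-1/2}\theta$,
$$Q(O\theta)=\mathcal E(v)+\mathcal H(v)+\Pi(\Phi_v),\tag{24}$$
where
$$\mathcal E(v)=\|f_v^{\rm ft}\|_W^2,\qquad\mathcal H(v)=\frac2n\sum_i\big\{(\kappa*f_v)(v^{\rm T}U_i)-\mathcal E(v)\big\}.$$
We claim that, with probability tending to 1, for all $v,v'$ in the annulus with $\|v-v'\|\le2/(K\log n)$,
$$|\mathcal H(v)|\le\frac{\mathcal E(v)+\tau}{\log n},\qquad|\Pi(\Phi_v)-\Pi(\Phi_{v'})|\le\frac{C\tau}{\log n}.\tag{25}$$

For fixed $v$, the summands of $\mathcal H(v)$ have variance at most $C\mathcal E(v)$ and are bounded by $C\sqrt{K\mathcal E(v)}$. Bernstein's inequality gives
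$$|\mathcal H(v)|\le\sqrt{\mathcal E(v)/n}\,\log n\le\mathcal E(v)/\log n+n^{-1}\log^3n$$
outside an event of probability $2e^{-c\log^2n}$. For fixed $v,v'$ at distance at most $3/(K\log n)$, Lemma 5 and (23) give the second bound of (25) outside an event of probability $2n^{-a}$, with $C$ depending on $a$. Take $a$ large and use a union bound over an $n^{-4}$-net. On the event $\max_i\|U_i\|\le n$, all the functions involved are Lipschitz in $v$ with constant $Cn^2$. This proves (25).

We may also assume that $\|V^{-1/2}-I\|\le n^{-1/2}\log n$, which is at most $1/(K\log n)$ for large $n$.

(iii) Lemma 5, applied to $-\Phi_{e_j}$ with $x=\log\log n$, gives $\Pi(\Phi_{e_j})\ge-o(\tau)$ with probability tending to 1. Put $v=V^{-1/2}e_j$. By Lemma 1,
$$\big|\sqrt{\mathcal E(v)}-\|\psi_j\|_W\big|\le Cn^{-1/2}\log n .$$
This bound, and the bound $|\mathcal H(v)|\le\sqrt{\mathcal E(v)/n}\,\log n+1/n$ obtained from the same net, imply
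$$\mathcal E(v)+\mathcal H(v)\ge(1-1/\log n)\|\psi_j\|_W^2-Cn^{-1}\log^3n .$$
Now use (24) and (25).

(ii) Write $N(\theta)=\|f_\theta-\varphi\|_2=N_F(O\theta)$. After multiplication by $O^{\rm T}$, the frames in Condition 2 for $F$ form a deterministic set of $d\times m$ matrices. In each, $d-1-m$ rows form a block $Z$ with entries bounded by $K^{-1/4}$. The remaining block is $R(I-Z^{\rm T}Z)^{1/2}$, where $R$ is an $(m+1)\times m$ matrix with orthonormal columns. Such matrices $R$ form a compact manifold of dimension $m(m+1)/2$. Moreover,
$$\frac{m(m+1)}2+\frac34m(d-1-m)=\frac{m(3d-1-m)}4\le mD .$$
So the set of frames contains a $1/(K\log n)$-net with at most $CK^{mD}(\log n)^{d^2}$ elements.

For a frame in the net, (23) allows us to apply Lemma 5 to $\sum_j\Phi_{\theta_j}$ with
$$\sigma=\sqrt m\,\|\kappa\|_2\Big(\|\varphi\|_2+\sum_jN(\theta_j)\Big)+C\sqrt{\log K},\qquad x=\frac{2mD\log n}{4s+1}+C\log\log n .$$
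Take a union bound and use (22). Then pass from the net to all frames by (25) and the Lipschitz property of $N$. With probability tending to 1, for all frames,
$$\sum_j\Pi(\Phi_{V^{-1/2}\theta_j})\le m\tau\Big(1+\frac{C\log\log n}{\log n}\Big)+C\tau\sum_jN(\theta_j).$$
Now $C\tau N\le N^2/2+C^2\tau^2/2$, and Lemma 1 gives $\mathcal E(V^{-1/2}\theta)\le2N(\theta)^2+Cn^{-1}\log^2n$. Together with (24) and (25), these bounds give Condition 2 for large $n$.

For Condition 1, repeat the argument with $m=1$ and a net of the whole sphere, of size at most $C(K\log n)^{d-1}$. The leading term becomes $\tau\sqrt{(d-1)/D}$, which is less than $\tau\sqrt{4/3}$. □

### Proof of Lemma 4

Take a non-zero $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$. Let $\xi_k,\xi_k'$ be independent symmetric signs, put $w_k=(1-(2\pi k/\Lambda)^{2s})_+$, and set
$$H^\circ(x)=\zeta(x)\sum_{k\ge1}\sqrt{2w_k}\,(\xi_k\cos2\pi kx+\xi_k'\sin2\pi kx).$$
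We have $|\zeta(x)e^{2\pi ikx}|_s^2\sim(2\pi k)^{2s}\|\zeta\|_2^2$ as $k\to\infty$. Hence, as $\Lambda\to\infty$,
$${\rm E}\|H^\circ\|_2^2\sim\frac{2s\Lambda\|\zeta\|_2^2}{\pi(2s+1)},\qquad{\rm E}|H^\circ|_s^2\sim\frac{2s\Lambda^{2s+1}\|\zeta\|_2^2}{\pi(2s+1)(4s+1)}.$$
The covariance operator of $H^\circ$ has norm at most 1. Its squared Hilbert–Schmidt norm is at most
$$2\sum_kw_k^2\sim\frac{8s^2\Lambda}{\pi(2s+1)(4s+1)}.$$

Choose $\zeta_0,\dots,\zeta_{J-1}\in C_c^\infty(0,1)$ with $\int x^j\zeta_i=\mathbb 1(i=j)$ for $i,j<J$. Put
$$H=H^\circ-\sum_{i<J}\zeta_i\int x^iH^\circ(x)\,dx .$$
The random coefficients have variance at most 1. The correction therefore changes the two root mean square norms and the Hilbert–Schmidt norm by $O(1)$ as $\Lambda\to\infty$.

Write $a_0={\rm E}\|H\|_2^2$ and $a_s={\rm E}|H|_s^2$. The constant $b$ is the squared Hilbert–Schmidt norm of the covariance of $H$. Thus
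$$\frac{(4s+1)a_s}{\Lambda^{2s}a_0}\to1,\qquad\limsup_{\Lambda\to\infty}\frac{\Lambda b}{a_0^2}\le\frac{2\pi(2s+1)}{(4s+1)\|\zeta\|_2^4}.\tag{26}$$

Now hold $\zeta,\Lambda,R$ fixed, put $I_R=\int_{-R}^R\varphi^2$, and let $n\to\infty$. In probability,
$$h^{-2s}\|g\|_2^2\to c_0^2a_0I_R,\qquad|g|_s^2\to c_0^2a_sI_R.\tag{27}$$
The law of large numbers gives the first limit and handles the diagonal terms in the second. The cross terms of $|g|_s^2$, indexed by pairs $k<k'$, are centred and uncorrelated by sign symmetry. Each is $O(h/|k-k'|)$, by one integration by parts in the Fourier integral. Their sum therefore has variance $O(h)$.

Choose $\rho_1\in(\rho,\rho^{1/4})$, and define $c_0$ by $c_0^2\Lambda^{2s}a_0I_R=\rho_1^2(4s+1)L^2$. By (27), $\|g\|_2/\delta_n\to\rho_1$ in probability. By (26), the limit of $|g|_s$ is less than $L$ when $\Lambda$ is large. The function $g$ has three vanishing moments and tends to 0 uniformly, with support in a fixed interval. Since $\int e^{|x|}\varphi<3$, we get $\varphi+g\in\mathcal F$ with probability tending to 1.

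The left-hand side of (9) is asymptotic to
$$\frac12n^2c_0^4h^{4s+1}bI_R=\rho_1^4\,\frac{n^2\delta_n^4}{K}\,\frac{\Lambda b}{2a_0^2I_R}.$$
Take $\|\zeta\|_2$ close to 1, and then $\Lambda$ and $R$ large. By (26), the last factor exceeds $2\pi^{3/2}(2s+1)/(4s+1)$ by as little as we please. By (2),
$$\frac{n^2\delta_n^4}K\cdot\frac{2\pi^{3/2}(2s+1)}{4s+1}=\frac{4D\log n}{4s+1}\sim2D\log K .$$
Since $\rho_1^4<\rho$, this proves (9). □
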